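\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title{\bf A Short Proof of Identifiability for\\
Generalized Bayes Quantification Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

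\begin{document}
\maketitle

\begin{abstract}
Quantification learning recovers the class proportions of a population from
the output of an imperfect classifier. The generalized Bayes method of
Fiksel, Datta, Amouzou and Zeger estimates these proportions together with
the misclassification rates, using a sum of two Kullback--Leibler losses.
Its main theorem says that, in large samples, this sum stays a fixed amount
above its value at the truth, uniformly outside any neighborhood of the
truth. The loss is neither convex nor bounded, and the original proof joins
two convex problems by a perturbation argument. We give a one-page proof
from a scalar inequality for the logarithm and the ordinary strong law of
large numbers. The inequality bounds the excess loss from below by a
polynomial in the parameters. This polynomial converges, coefficient by
coefficient, to a sum of squares that vanishes only at the truth. No
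Hessians, covering arguments or general consistency theorems are needed. The
same proof gives an explicit separation margin, allows true parameters on
the boundary, and covers ensembles of classifiers. Posterior consistency
follows in a few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mortality survey that assigns causes of death by algorithm is ultimately
after the fraction of deaths due to each cause. Estimating such fractions
from predicted labels is known as {\em quantification}
\citep{forman2005,bella2010}. If $\bp$ holds the class proportions, and row
$i$ of the {\em misclassification matrix} $\bM$ is the mean prediction for
class $i$, then a prediction $\ba$ has mean
\begin{equation}\label{eq:ql}
E(\ba)=\bM'\bp .
\end{equation}
Averaging the predictions therefore estimates $\bM'\bp$, and information
about $\bM$ has to come from elsewhere. It can be taken from the training
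population if that population has the same $\bM$ \citep{lipton2018}. Under
{\em dataset shift} it does not, and \citet{datta2021} proposed learning
$\bM$ from a small labeled sample of the target population.

{\em Generalized Bayes Quantification Learning} (GBQL), due to
\citet{fiksel2022}, lets both the predictions and the observed labels be
probability vectors. It assigns a Kullback--Leibler loss to each of the
labeled and unlabeled samples and assumes only that first moments are
correctly specified. The main theorem of that paper (Theorem 1; we use the
numbering of the arXiv version) is that the total loss identifies
$(\bM,\bp)$, with a margin that is uniform over the parameter space. Its
proof divides the space according to whether $\bM$ is far from or close to
its true value. Each region needs a Hessian calculation and a convexity
criterion of \citet{miller2021}. The second also needs mean value bounds to
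replace $\bM$ by its true value. The shortest alternative known to us is to
adapt the covering argument of \citet{wald1949} to two samples.

We prove the theorem without dividing or covering the parameter space. The
difficulty in both arguments is uniformity in the parameter, and for
polynomials of bounded degree on a bounded set, uniform convergence follows
from convergence of the coefficients. We observe that a single polynomial
lies below the excess loss everywhere and is large enough to identify the
truth. The labeled and unlabeled samples enter it through the same formula.

The ingredients are classical. The scalar inequality we use is the strong
convexity of $u\log u$ on the unit interval, a relative of Pinsker's
inequality. That a multinomial quasi-likelihood needs only a correct mean
goes back to \citet{gourieroux1984}. Replacing a log-likelihood ratio by a
better behaved bound is standard in the theory of Hellinger consistency
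\citep{vandegeer2000}, where it is combined with metric entropy bounds.
\citet{garg2020} take that route for maximum likelihood under label shift,
with a fixed calibrated classifier. Closer to the present model,
\citet{ziegler2023} prove consistency of the posterior mode with unknown
$\bM$, for categorical predictions, exact labels and interior parameters.
Our contribution is the polynomial bound for the GBQL loss and the resulting
proof, which we have not seen elsewhere.

Section \ref{sec:method} recalls the method. Section \ref{sec:th} states the
theorem, compares the proofs and gives some extensions. Section
\ref{sec:disc} comments on the scope of the argument. Complete proofs are in
Section \ref{sec:proofs}.

\section{Method}\label{sec:method}

We work in the setting of \citet{fiksel2022}. There are $C\ge2$ classes, and
a {\em composition} is a probability vector in $\mathbb R^C$, possibly with
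zero entries. The unlabeled dataset $\calU$ consists of $N$ compositional
predictions $\ba_r$. The labeled dataset $\calL$ consists of $n=n(N)$ pairs
$(\ba_r,\bb_r)$, where the composition $\bb_r$ records the belief about the
true class. A label known to be $i$ corresponds to the $i^{th}$ unit vector,
$\bb_r=\be_i$. Each dataset is an initial segment of an i.i.d.\ sequence.

The parameter $\btheta=(\bM,\bp)$ ranges over the compact set $\Theta$ on
which $\bp$ and all rows of the $C\times C$ matrix $\bM$ are compositions.
The true value $\btheta^0=(\bM^0,\bp^0)$ is tied to the data only by
\begin{equation}\label{eq:mean}
E(\ba_r)={\bM^0}'\bp^0 \quad (r\in\calU),\qquad
E(\ba_r\mid\bb_r)={\bM^0}'\bb_r \quad (r\in\calL).
\end{equation}
Write $D_{KL}(\ba\|\bv)=\sum_j a_j\log(a_j/v_j)\in[0,\infty]$. Here and
below, a logarithmic term whose multiplier is zero is read as zero. With
$\xi=\lim n/N$, the scaled GBQL loss and its population version are
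\begin{align*}
f_N(\btheta)&=\frac1N\sum_{r\in\calU}D_{KL}(\ba_r\|\bM'\bp)
 +\frac1N\sum_{r\in\calL}D_{KL}(\ba_r\|\bM'\bb_r),\\
f(\btheta)&=E_\calU\,D_{KL}(\ba\|\bM'\bp)
 +\xi\,E_\calL\,D_{KL}(\ba\|\bM'\bb).
\end{align*}
Given a prior distribution $\Pi$ on $\Theta$ and a constant $\alpha>0$,
inference is based on the {\em Gibbs posterior}
\citep{chernozhukov2003,bissiri2016}
\[
\nu_N(d\btheta)\propto\exp\{-\alpha Nf_N(\btheta)\}\,\Pi(d\btheta).
\]

\section{Theory}\label{sec:th}

As in \citet{fiksel2022}, the distance $\|\btheta-\btheta^0\|_1$ is computed
from the free coordinates, leaving out the last column of $\bM$ and the last
entry of $\bp$. Let
$B_\eps=\{\btheta\in\Theta:\|\btheta-\btheta^0\|_1<\eps\}$. An infimum over
the empty set is $+\infty$. Since $f_N$ is continuous as a map into
$[0,\infty]$, its infima can be taken over countable dense subsets and are
measurable.

We take $0<\xi<\infty$. Positivity of $\xi$ is not explicit in the original
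statement, but the theorem is false without it (Section \ref{sec:xi}).
Except in Corollary \ref{cor:sparse}, we keep the original standing
hypothesis that $\btheta^0$ is an interior point, so that $\bM^0$ and
$\bp^0$ have positive entries. The two assumptions are also unchanged.
\begin{enumerate}
\item (Positivity) The support of the distribution of $\bb_r$ contains
$\be_1,\dots,\be_C$. That is, every neighborhood of each $\be_i$ has
positive probability.
\item (Separability) The matrix $\bM^0$ is invertible.
\end{enumerate}
Assumption 1 lets the labeled data determine every row of $\bM^0$.
Assumption 2 then lets (\ref{eq:ql}) determine $\bp^0$.

\begin{theorem}[Identifiability; Theorem 1 of \citealp{fiksel2022}]
\label{th:id}
Suppose Assumptions 1 and 2 hold. For every $\eps>0$ there is a constant
$\kappa>0$ such that
\begin{enumerate}[(i)]
\item $\displaystyle\liminf_N\ \inf_{\|\btheta-\btheta^0\|_1>\eps}
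 f_N(\btheta)-f(\btheta^0)\ge\kappa$ almost surely;
\item $\displaystyle\lim_N P\Big(\inf_{\|\btheta-\btheta^0\|_1\ge\eps}
 f_N(\btheta)-f_N(\btheta^0)\ge\kappa\Big)=1$.
\end{enumerate}
\end{theorem}

Here is the idea of the proof. Every term of the excess loss
$f_N(\btheta)-f_N(\btheta^0)$ has the form $a\log(u/v)$, where $a$ is one
coordinate of a prediction, $u$ is its true mean, and $v$ is its mean under
$\btheta$. We use the bound
\begin{equation}\label{eq:idea}
a\log\frac uv\ \ge\ \frac au\Big\{(u-v)+\tfrac12(u-v)^2\Big\}.
\end{equation}
The right side is a polynomial in $\btheta$. The weight $a/u$ has mean one,
and the differences $u-v$ add up to zero over the classes. Hence the excess
loss dominates a polynomial that converges to
\begin{equation}\label{eq:Q}
Q(\btheta)=\frac12\big\|\bM'\bp-{\bM^0}'\bp^0\big\|_2^2
 +\frac\xi2\,E_\calL\big\|(\bM-\bM^0)'\bb\big\|_2^2 .
\end{equation}
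The two assumptions show at once that $Q$ vanishes only at $\btheta^0$.

It is worth comparing this with the textbook routes. The usual uniform law
of large numbers requires an integrable envelope, and there is none here
because the loss blows up at parts of the boundary of $\Theta$. Wald's
one-sided argument \citep[Theorem 5.14]{vandervaart1998} does apply. It
first shows that $f$ has a unique minimizer, by the information inequality
and the linear algebra that we use for $Q$. It then takes infima of the loss
over shrinking balls around each point, passes to the limit by monotone
convergence, extracts a finite subcover, and applies the strong law on each
ball. In our proof, (\ref{eq:idea}) takes the place of the information
inequality, and the strong law is applied directly to the coefficients. The
local infima, the monotone limit and the cover all disappear.

Theorem \ref{th:id} controls the numerator of the posterior probability of
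$\Theta\setminus B_\eps$. A deterministic bound controls the denominator, so
the usual ratio argument \citep{schwartz1965,miller2021} recovers Theorem 2
of \citet{fiksel2022} directly.

\begin{theorem}[Posterior consistency]\label{th:post}
Suppose Assumptions 1 and 2 hold and $\Pi(B_\eps)>0$ for all $\eps>0$. Then
for every $\eps>0$, almost surely, $\nu_N(B_\eps)\to1$ exponentially fast in
$N$.
\end{theorem}

\subsection{Size of the labeled dataset}\label{sec:xi}

Because $Q$ is a sum of squares, the margin $\kappa$ can be computed. Let
$\sigma$ be the smallest singular value of $\bM^0$ and $\lambda$ the
smallest eigenvalue of $E_\calL(\bb\bb')$.

\begin{corollary}[Explicit margin]\label{cor:margin}
Under Assumptions 1 and 2 we have $\sigma,\lambda>0$, and Theorem
\ref{th:id} holds with
\[
\kappa=\frac{\sigma^2\,\xi\lambda}{4C^2(4+\xi\lambda)}\,\eps^2 .
\]
\end{corollary}

This margin tends to zero with $\xi$, and no positive margin exists when
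$\xi=0$. To see this, let $\bq={\bM^0}'\bp^0$, let $\bM^1$ have every row
equal to $\bq'$, and put $\btheta^1=(\bM^1,\bp^0)$. As $\bM^1$ has rank one,
$\btheta^1\ne\btheta^0$. The unlabeled losses at $\btheta^1$ and $\btheta^0$
coincide. At either point, each labeled loss lies in $[0,\log(1/m)]$, where
$m=\min_{i,j}M^0_{ij}$. Thus, if $n/N\to0$,
\[
|f_N(\btheta^1)-f_N(\btheta^0)|\le\frac nN\log\frac1m\to0 .
\]
Since also $f_N(\btheta^0)\to f(\btheta^0)$ almost surely, both parts of
Theorem \ref{th:id} then fail for $\eps<\|\btheta^1-\btheta^0\|_1$.

\subsection{Sparse misclassification rates}\label{sec:sparse}

A classifier may never confuse certain pairs of classes.
\citet{fiksel2022} model this with zeros in $\bM$, and the matrix in their
main simulation study has such zeros. Their theorem, being stated for
interior points, does not cover this case. Our proof does, because it needs
the weights $a/u$ only to be integrable.

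\begin{corollary}[Boundary values]\label{cor:sparse}
Theorems \ref{th:id} and \ref{th:post} and Corollary \ref{cor:margin} remain
true without the hypothesis that $\btheta^0$ is interior, and with
Assumption 1 weakened to $\lambda>0$.
\end{corollary}

The condition $\lambda>0$ is the usual full-rank condition of linear
regression. It allows designs in which no label is ever close to certain.

\subsection{Ensemble GBQL}\label{sec:ens}

With $K$ classifiers, the parameter is
$\btheta=(\bM^{(1)},\dots,\bM^{(K)},\bp)$ and the loss is the sum of the $K$
individual losses. Lower bounds can simply be added. This gives the
consistency assertion in the ensemble corollary of \citet{fiksel2022}.

\begin{corollary}[Ensembles]\label{cor:ens}
If the hypotheses of Theorem \ref{th:id} hold for each classifier, with a
common $\bp^0$, then Theorems \ref{th:id} and \ref{th:post} hold for the
ensemble loss, whatever the dependence between the classifiers.
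\end{corollary}

\section{Discussion}\label{sec:disc}

The product $\bM'\bp$ makes the GBQL loss non-convex, which is why the
original proof handles $\bM$ and $\bp$ in turn. In our argument this product
only raises the degree of a polynomial from two to four. The same reasoning
applies to other compositional mean models that are polynomial, with bounded
coefficients, in a parameter from a compact set. In such models, separation
for the Kullback--Leibler loss follows from identifiability of the mean.

We have not revisited the results of \citet{fiksel2022} on asymptotic
normality, interval coverage, concentration rates or the coarsened
posterior. Where those results call on identifiability, Theorem \ref{th:id}
supplies it in the same form.

\newpage
\section*{Supplementary Material}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\renewcommand\thelemma{S\arabic{lemma}}
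\setcounter{section}{0}
\setcounter{equation}{0}

\section{Proofs}\label{sec:proofs}

The only limit theorem we quote is the strong law of large numbers: averages
of i.i.d.\ integrable real random variables converge almost surely to their
mean.

\begin{lemma}\label{lem:log}
For $u\in(0,1]$ and $v\in[0,1]$, we have
$u\log(u/v)\ge(u-v)+\frac12(u-v)^2$.
\end{lemma}

\begin{proof}
If $v=0$, the left side is infinite. Otherwise, with $I\subset(0,1]$ the
interval between $u$ and $v$,
\[
u\log\frac uv-(u-v)=\int_I\frac{|u-t|}{t}\,dt
\ \ge\ \int_I|u-t|\,dt=\tfrac12(u-v)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:id}]
Let $\bv_r=\bM'\bp$ for $r\in\calU$ and $\bv_r=\bM'\bb_r$ for $r\in\calL$.
Let $\bu_r$ be the value of $\bv_r$ at $\btheta^0$, and put
$\bd_r=\bu_r-\bv_r$ and $w_{rj}=a_{rj}/u_{rj}$. Since
$u_{rj}\ge\min_iM^0_{ij}>0$, the weights $w_{rj}$ and the losses
$D_{KL}(\ba_r\|\bu_r)$ are bounded. Multiplying the inequality of Lemma
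\ref{lem:log} by $w_{rj}\ge0$ and summing gives, for all $\btheta\in\Theta$,
\begin{equation}\label{eq:minor}
f_N(\btheta)-f_N(\btheta^0)
=\frac1N\sum_{r\in\calU\cup\calL}\sum_{j=1}^C a_{rj}\log\frac{u_{rj}}{v_{rj}}
\ \ge\ \frac1N\sum_{r\in\calU\cup\calL}\sum_{j=1}^C
 w_{rj}\big(d_{rj}+\tfrac12d_{rj}^2\big)=:Q_N(\btheta).
\end{equation}

The contribution of instance $r$ to $NQ_N$ is a polynomial of degree at most
four in the entries of $\bM$ and $\bp$. Its coefficient vector is bounded,
and these vectors are i.i.d.\ within each dataset. By (\ref{eq:mean}),
$E(w_{rj})=1$ in $\calU$, where $\bd_r$ is non-random, and
$E(w_{rj}\mid\bb_r)=1$ in $\calL$, where $\bd_r$ is a function of $\bb_r$.
As $\sum_jd_{rj}=0$, the contribution has mean $\frac12E\|\bd_r\|_2^2$.
Apply the strong law to each of the finitely many coefficients. Because
$n/N\to\xi$ and every monomial is bounded by $1$ on $\Theta$, we obtain
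\begin{equation}\label{eq:unif}
\sup_{\btheta\in\Theta}|Q_N(\btheta)-Q(\btheta)|\to0
\quad\text{almost surely},
\end{equation}
where $Q\ge0$ is the polynomial in (\ref{eq:Q}).

Suppose $Q(\btheta)=0$. Since $\xi>0$, the linear map
$\bb\mapsto(\bM-\bM^0)'\bb$ vanishes almost surely, hence on the support of
$\bb$, hence at each $\be_i$ by Assumption 1. So $\bM=\bM^0$. The first term
of $Q$ now gives ${\bM^0}'(\bp-\bp^0)=\mathbf 0$, and $\bp=\bp^0$ by
Assumption 2. Therefore $Q\ge2\kappa$ on the compact set
$\Theta\setminus B_\eps$, for some $\kappa>0$. By (\ref{eq:minor}) and
(\ref{eq:unif}), almost surely,
\begin{equation}\label{eq:sep}
\inf_{\|\btheta-\btheta^0\|_1\ge\eps}f_N(\btheta)-f_N(\btheta^0)\ge\kappa
\quad\text{for all large }N .
\end{equation}
This implies (ii). It also implies (i), because
$f_N(\btheta^0)\to f(\btheta^0)$ almost surely by the strong law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:post}]
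Take $\kappa$ from (\ref{eq:sep}) and put $\delta=\kappa/\{8(1+\xi)\}$. The
set
\[
V=\{\btheta\in\Theta: M_{ij}\ge e^{-\delta}M^0_{ij}
\text{ and } p_i\ge e^{-\delta}p^0_i\text{ for all }i,j\}
\]
is a neighborhood of $\btheta^0$ in $\Theta$, so $\Pi(V)>0$. On $V$ we have
$v_{rj}\ge e^{-2\delta}u_{rj}$ for all $r$ and $j$. The equality in
(\ref{eq:minor}) then gives
$f_N(\btheta)-f_N(\btheta^0)\le2\delta(1+n/N)$ on $V$, which is at most
$\kappa/2$ for large $N$. Together with (\ref{eq:sep}), this shows that
almost surely, for all large $N$,
\[
\nu_N(\Theta\setminus B_\eps)
\le\frac{\int_{\Theta\setminus B_\eps}
 e^{-\alpha N\{f_N(\btheta)-f_N(\btheta^0)\}}\,\Pi(d\btheta)}
{\int_V e^{-\alpha N\{f_N(\btheta)-f_N(\btheta^0)\}}\,\Pi(d\btheta)}
\le\frac{e^{-\alpha N\kappa/2}}{\Pi(V)} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:margin}]
Assumption 2 gives $\sigma>0$, and $\bM^0\mathbf 1=\mathbf 1$ gives
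$\sigma\le1$. If $E_\calL(\bx'\bb)^2=0$, then $\bx'\bb=0$ on the support of
$\bb$, so $\bx=\mathbf 0$ by Assumption 1. Thus $\lambda>0$.

Put $\bDelta=\bM-\bM^0$ and $\bh=\bM'\bp-{\bM^0}'\bp^0$, and let
$\|\cdot\|_F$ be the Frobenius norm. Then
$2Q(\btheta)\ge\|\bh\|_2^2+\xi\lambda\|\bDelta\|_F^2$. From
${\bM^0}'(\bp-\bp^0)=\bh-\bDelta'\bp$ and $\|\bp\|_2\le1$ we get
$\sigma\|\bp-\bp^0\|_2\le\|\bh\|_2+\|\bDelta\|_F$. Using the Cauchy--Schwarz
inequality in the first and last steps,
\[
\|\btheta-\btheta^0\|_1
\le C\|\bDelta\|_F+\sqrt C\,\|\bp-\bp^0\|_2
\le\frac C\sigma\big(\|\bh\|_2+2\|\bDelta\|_F\big)
\le\frac C\sigma\Big(1+\frac4{\xi\lambda}\Big)^{1/2}\{2Q(\btheta)\}^{1/2}.
\]
So $Q\ge2\kappa$ on $\Theta\setminus B_\eps$ for the stated $\kappa$, as the
proof of Theorem \ref{th:id} requires.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
The lower bound on $Q$ just obtained uses only $\xi,\sigma,\lambda>0$. It
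therefore replaces the one appeal to Assumption 1 in the proof of Theorem
\ref{th:id}.

If $\btheta^0$ is on the boundary, $u_{rj}$ may be zero, and we then set
$w_{rj}=1$. By (\ref{eq:mean}), $a_{rj}=0$ almost surely on the event
$\{u_{rj}=0\}$. Such a pair $(r,j)$ contributes $0$ to the sum of logarithms
in (\ref{eq:minor}) and $-v_{rj}+\frac12v_{rj}^2\le0$ to the sum defining
$Q_N$. So (\ref{eq:minor}) still holds, almost surely for all $N$ and
$\btheta$. The weights remain non-negative with (conditional) mean one. Each
coefficient of the $r^{th}$ polynomial is at most a constant times
$\sum_jw_{rj}$ in absolute value, so it is integrable and (\ref{eq:unif})
holds as before. The strong law still applies to $f_N(\btheta^0)$, since
\[
0\le E\,D_{KL}(\ba_r\|\bu_r)\le E\sum_ja_{rj}\log\frac1{u_{rj}}
=E\sum_ju_{rj}\log\frac1{u_{rj}}\le\log C .
\]
Finally, the set $V$ in the proof of Theorem \ref{th:post} is still a
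neighborhood of $\btheta^0$ in $\Theta$, because zero entries of $\btheta^0$
impose no constraint on it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ens}]
Add (\ref{eq:minor}) over the $K$ classifiers. By (\ref{eq:unif}), the
resulting lower bound converges uniformly, almost surely, to
$\sum_kQ^{(k)}(\bM^{(k)},\bp)$, where $Q^{(k)}$ is (\ref{eq:Q}) for
classifier $k$. This sum vanishes only if every term does, that is, only at
the true parameter. Compactness gives (\ref{eq:sep}), and (i) and (ii)
follow as before. The proof of Theorem \ref{th:post} applies with $\delta$
replaced by $\delta/K$ and the constraints defining $V$ imposed on each
$\bM^{(k)}$.
\end{proof}

\end{document}
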